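# Weak* Lifting, Compact Regularity, and Limiting Normals to Set Images

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a mapping between Banach spaces that is strictly differentiable at a point of a set $\Omega$, and let $f\colon\Omega\to f(\Omega)$ be metrically regular around this point. Mordukhovich, Nam, and Wang expressed the limiting normal cone to $f(\Omega)$ as the preimage of that to $\Omega$ under the adjoint derivative. They assumed that the derivative has a closed, weak\*-extensible range and that $\Omega$ is asymptotically flat along its kernel. We show that flatness is needed only along a closed subspace of the kernel, possibly zero, modulo which the derivative has a lifting property for weak\*-null sequences. For a nonzero derivative between arbitrary Banach spaces, this property is also necessary for the formula to hold for all such mappings and sets. For a single locally closed set and a weakly compactly generated (WCG) Asplund range space, we derive the formula from a compact version of metric regularity, with no separate condition on the derivative. The latter property is also necessary when both spaces are WCG Asplund and the image point is interior to $f(\Omega)$.

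**Keywords** Variational analysis · Metric regularity · Limiting normal cone · Set images · Weak\*-extensibility · Limited sets

**Mathematics Subject Classification (2020)** Primary 49J52 · 49J53; Secondary 46B20 · 47A53

## 1 Introduction

Calculus rules for limiting normals are usually inclusions. This paper asks when the rule for direct images is an *equality*. Let $f\colon X\to Y$ be strictly differentiable at $\bar x\in\Omega\subset X$, and put $A:=\nabla f(\bar x)$ and $\bar y:=f(\bar x)$. The formulas in question are

$$N(\bar y;f(\Omega))=(A^*)^{-1}\big(N(\bar x;\Omega)\big),\tag{1.1}$$

$$A^*N(\bar y;f(\Omega))=N(\bar x;\Omega).\tag{1.2}$$

Extending the results of [14] on inverse images, Mordukhovich, Nam, and Wang [13, Theorem 5.2] proved both formulas in Banach spaces when $f\colon\Omega\to f(\Omega)$ is *metrically regular* around $\bar x$ and

- **(a)** $AX$ is closed and $w^*$-extensible in $Y$;
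- **(b)** the tangential distance between $\Omega$ and $\ker A$ tends to zero at $\bar x$.

We express (b) by saying that $\Omega$ is *flat along* $\ker A$. This condition is restrictive even in the plane, where it excludes the projection of a Lipschitzian graph onto its base.

Related later work has taken several directions. In finite dimensions, Benko [1] and Benko and Mehlitz [2] developed the calculus of images under inner calmness\* assumptions. The result in [2, Theorem 3.1] gives equalities for tangents and Fréchet normals, and an upper estimate for limiting normals. Lipschitzian stability relative to a set in Banach spaces is treated in [15] by means of other coderivatives. The papers [6, 11, 18] study which subspaces are $w^*$-extensible. To our knowledge, [13, Theorem 5.2] has remained the most general result on (1.1) and (1.2), and the necessity of its assumptions has not been examined.

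We improve that theorem in two ways. First, let $M\subset\ker A$ be a closed subspace. Theorem 4.1 shows that, for $A\ne0$, formula (1.1) holds for all metrically regular pairs $(f,\Omega)$ with derivative $A$ and with $\Omega$ flat along $M$ *if and only if* the operator induced by $A$ on $X/M$ has the *$w^*$-lifting property*. The spaces are arbitrary Banach spaces and, as in [13], the sets need not be closed. Taking $M=\ker A$ recovers [13, Theorem 5.2], while $M=\{0\}$ removes (b). The lifting property may hold even when the range of $A$ is not closed and its closure is not $w^*$-extensible.

Second, we treat a single locally closed set. When $Y$ is WCG and Asplund, for instance reflexive, Theorem 5.3 derives (1.1) from a primal property that we call *compact regularity*. If $X$ is Asplund, this property follows from the assumptions of [13, Theorem 5.2], and it is strictly weaker already in Hilbert spaces. For metrically regular restrictions, it is *equivalent* to (1.1) if both spaces are WCG Asplund and $\bar y\in\operatorname{int}f(\Omega)$.

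Section 2 collects the constructions and tools that we need. Section 3 studies the lifting property. Section 4 contains the characterization of (1.1) and its consequence for (1.2). Section 5 deals with compact regularity.

All spaces are real Banach spaces. We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of a space and its dual, and $\mathbb B_X$ when the space must be specified. The annihilator of $M$ is $M^\perp$. The distance between two sets is the infimum of the distances between their points. We use without comment that $w^*$-convergent sequences are bounded.

## 2 Generalized Normals and Variational Tools

Our terminology follows [12, 13]. For $x\in\Omega$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is

$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega\setminus\{x\}}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\},$$

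and $\widehat N:=\widehat N_0$. The *limiting normal cone* $N(\bar x;\Omega)$ consists of the $w^*$-limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $\Omega\ni x_k\to\bar x$ and $\varepsilon_k\to0$. The *contingent cone* $T(x;\Omega)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. If $x^*\in\widehat N_\varepsilon(x;\Omega)$, then

$$x^*+\gamma\mathbb B^*\subset\widehat N_{\varepsilon+\gamma}(x;\Omega)\quad\text{and}\quad\langle x^*,h\rangle\le\varepsilon\|h\|\ \text{ for }h\in T(x;\Omega).\tag{2.1}$$

Let $r(\eta)$ be the Lipschitz constant of $f-A$ on $\bar x+\eta\mathbb B$. Strict differentiability means that $r(\eta)\to0$ as $\eta\downarrow0$. The restriction $f\colon\Omega\to f(\Omega)$ is *metrically regular around* $\bar x$ if, for some $\mu>0$,

$$\operatorname{dist}\big(x;\Omega\cap f^{-1}(y)\big)\le\mu\|f(x)-y\|\quad\text{for }x\in\Omega\text{ near }\bar x,\ \ y\in f(\Omega)\text{ near }\bar y.\tag{2.2}$$

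The *tangential distance* [13, Definition 4.6] between $\Omega$ and a subspace $M$ is

$$\operatorname{tand}_{\Omega,M}(\bar x;\eta):=\sup_{\substack{m\in M,\ \|m\|=1\\x\in\Omega\cap(\bar x+\eta\mathbb B)}}\ \liminf_{u\to x,\ u\in\Omega\setminus\{x\}}\Big\|m-\frac{u-x}{\|u-x\|}\Big\|.$$

It is zero if $M=\{0\}$, and the lower limit is $\infty$ at isolated points. We call $\Omega$ *flat along* $M$ at $\bar x$ if this quantity tends to zero as $\eta\downarrow0$.

The first two lemmas are essentially contained in [13, Theorems 4.5 and 4.7].

**Lemma 2.1** (sequential description of normals to images) *Let $f$ be strictly differentiable at $\bar x$, and let (2.2) hold. Then $y^*\in N(\bar y;f(\Omega))$ if and only if there are $\Omega\ni x_k\to\bar x$, $\varepsilon_k\to0$, and $y_k^*\xrightarrow{w^*}y^*$ with $A^*y_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$. In particular, "$\subset$" holds in (1.1). Moreover, (1.2) is equivalent to (1.1) together with $N(\bar x;\Omega)\subset A^*Y^*$.*

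*Proof* For a sequence $x_k\to\bar x$ put $r_k:=r(\|x_k-\bar x\|+1/k)\to0$. Let $y_k^*\in\widehat N_{\varepsilon_k}(y_k;f(\Omega))$ with $y_k\to\bar y$. By (2.2) there are $x_k\in\Omega\cap f^{-1}(y_k)$ tending to $\bar x$. Then $A^*y_k^*$ is a $\gamma_k$-normal to $\Omega$ at $x_k$, where $\gamma_k:=(\|A\|+r_k)\varepsilon_k+r_k\|y_k^*\|$.

Conversely, let $A^*y_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$. For large $k$, each $y\in f(\Omega)$ near $f(x_k)$ has a preimage $u\in\Omega$ with $\|u-x_k\|\le2\mu\|y-f(x_k)\|$. Hence $y_k^*$ is a $2\mu(\varepsilon_k+r_k\|y_k^*\|)$-normal to $f(\Omega)$ at $f(x_k)$.

This description shows that $N(\bar y;f(\Omega))$ is invariant under translations by $\ker A^*$, which gives the last assertion. □

**Lemma 2.2** (normals to flat sets) *Let $\Omega$ be flat along $M$ at $\bar x$, and let $\eta>0$ be small. For $x\in\Omega\cap(\bar x+\eta\mathbb B)$ and $x^*\in\widehat N_\varepsilon(x;\Omega)$ we have*

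$$\operatorname{dist}(x^*;M^\perp)=\|x^*|_M\|\le\varepsilon+\|x^*\|\operatorname{tand}_{\Omega,M}(\bar x;\eta).$$

*Proof* The equality follows from the Hahn–Banach theorem. For a unit vector $m\in M$ and $w:=(u-x)/\|u-x\|$ we have $\langle x^*,m\rangle\le\langle x^*,w\rangle+\|x^*\|\,\|m-w\|$. Let $u\to x$ along a sequence realizing the lower limit. □

The next two lemmas are used only in Section 5. The first is a special case of the fuzzy sum rule [12, Theorem 2.33]. The second goes back to Borwein and Fitzpatrick [3].

**Lemma 2.3** (fuzzy optimality condition) *Let $Z$ be Asplund, and let $\Lambda\subset Z$ be locally closed around $z_0\in\Lambda$. Suppose that $z_0$ locally minimizes over $\Lambda$ a convex Lipschitzian function $p\colon Z\to\mathbb R$. Then for each $\delta>0$ there are $z_1\in Z$ and $z_2\in\Lambda$ within distance $\delta$ of $z_0$ such that $0\in\partial p(z_1)+\widehat N(z_2;\Lambda)+\delta\mathbb B^*$.*

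**Lemma 2.4** (bounded nets of normals) *Let $Z$ be WCG and $\bar z\in\Lambda\subset Z$. If $\Lambda\ni z_\alpha\to\bar z$ and a bounded net $z_\alpha^*\in\widehat N(z_\alpha;\Lambda)$ converges weak\* to $z^*$, then $z^*\in N(\bar z;\Lambda)$.*

*Proof* Dual balls of the WCG space $Z\times\mathbb R$ are Eberlein compact, so their subsets have equal $w^*$-closures and sequential $w^*$-closures [9]. Apply this to the pairs $(z_\alpha^*,\|z_\alpha-\bar z\|)$ with $\|z_\alpha-\bar z\|\le1$ and to the point $(z^*,0)$. □

## 3 The Weak* Lifting Property

A closed subspace $L\subset Y$ is *$w^*$-extensible* [14] if every $w^*$-null sequence in $L^*$ has a subsequence that extends to a $w^*$-null sequence in $Y^*$. We introduce an approximate counterpart of this notion for a bounded linear operator $A\colon X\to Y$.

**Definition 3.1** (weak\* lifting) A $w^*$-null sequence $\{\varphi_k\}\subset X^*$ is LIFTABLE on a bounded set $S\subset X$ if there are a subsequence $\{\varphi_{k_j}\}$ and a $w^*$-null sequence $\{\psi_j\}\subset Y^*$ with

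$$\sup_{s\in S}|\langle\varphi_{k_j}-A^*\psi_j,s\rangle|\to0.$$

The operator $A$ has the $w^*$-LIFTING PROPERTY if every $w^*$-null sequence in $X^*$ is liftable on $\mathbb B_X$.

For a closed subspace $M\subset\ker A$, let $A_M\colon X/M\to Y$ be the induced operator. It has the lifting property exactly when every $w^*$-null sequence in $M^\perp$ is liftable on $\mathbb B_X$.

A bounded subset of $X$ is *limited* if every $w^*$-null sequence in $X^*$ tends to zero uniformly on it. The space $X$ is *Gelfand–Phillips* if its limited sets are relatively compact. This is the case when $\mathbb B_{X^*}$ is $w^*$-sequentially compact, and hence for all quotients of Asplund or WCG spaces; see [5, 8, 9].

**Proposition 3.2** (verification of the lifting property) *The following assertions hold.*

(i) *The $w^*$-lifting property of $A$ implies that*

$$\langle\varphi_k,u_k\rangle\to0\quad\text{whenever }\varphi_k\xrightarrow{w^*}0,\ \ \sup_k\|u_k\|<\infty,\ \ Au_k\to0.\tag{3.1}$$

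*In turn, (3.1) implies that $\mathbb B_{\ker A}$ is limited in $X$.*

(ii) *If $AX$ is closed, then $A$ has the $w^*$-lifting property if and only if $AX$ is $w^*$-extensible in $Y$ and $\mathbb B_{\ker A}$ is limited in $X$.*

(iii) *If $X$ is Gelfand–Phillips, then (3.1) implies that $AX$ is closed and $\dim\ker A<\infty$.*

*Proof* (i) If (3.1) fails, we may assume that $\inf_k|\langle\varphi_k,u_k\rangle|>0$. Then $\{\varphi_k\}$ is not liftable on $\mathbb B_X$, since $\langle\psi_j,Au_{k_j}\rangle\to0$ for every bounded sequence $\{\psi_j\}$. For the second claim, apply (3.1) to vectors $u_k\in\mathbb B_{\ker A}$ that almost norm $\varphi_k|_{\ker A}$.

(ii) Assume the two conditions, and let $\varphi_k\xrightarrow{w^*}0$. Since $\|\varphi_k|_{\ker A}\|\to0$, a norm-null perturbation makes $\varphi_k$ vanish on $\ker A$. The open mapping theorem gives $\varphi_k=v_k^*\circ A$ with a $w^*$-null sequence $\{v_k^*\}\subset(AX)^*$. Extending a subsequence yields the required $\psi_j$.

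Conversely, let $A$ have the lifting property. Limitedness follows from (i). Given a $w^*$-null sequence $\{v_k^*\}\subset(AX)^*$, choose $\psi_j$ for $\varphi_k:=v_k^*\circ A$. By the open mapping theorem, $\|v_{k_j}^*-\psi_j|_{AX}\|\to0$. Adding norm-preserving extensions of these differences to $\psi_j$ gives $w^*$-null extensions of $v_{k_j}^*$.

(iii) Every bounded sequence $\{u_n\}$ with $Au_n\to0$ is a limited set. Otherwise $\inf_j|\langle\varphi_j,u_{n_j}\rangle|>0$ for some $w^*$-null $\{\varphi_j\}$, which forces $n_j\to\infty$ and contradicts (3.1). Thus all such sequences are relatively compact. It follows that $\dim\ker A<\infty$ and that $A$ is bounded below on a closed complement of $\ker A$. □

**Example 3.3** (lifting without a closed or extensible range) Let $Q\colon\ell_\infty\to\ell_\infty/c_0$ be the quotient map, and define

$$A\colon\ell_\infty\to(\ell_\infty/c_0)\times\ell_\infty,\qquad Ax:=\big(Qx,(x_{2n}/n)_{n\ge1}\big).$$

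By Phillips' lemma [8], $\mathbb B_{c_0}$ is limited in $\ell_\infty$. Hence $Q$ has the lifting property by Proposition 3.2(ii). So does $A$, because $A^*(\psi,0)=Q^*\psi$. However, $\ker A$ is infinite-dimensional, and the range of $A$ is a proper dense subspace of $(\ell_\infty/c_0)\times c_0$. The latter space is not $w^*$-extensible, as Phillips' lemma applied to the coordinate functionals of $c_0$ shows.

The next lemma is the key to necessity in general spaces. It shows that a failure of lifting is detected on sets whose points $A$ keeps uniformly apart.

**Lemma 3.4** (separated test sets) *Suppose that $A$ does not have the $w^*$-lifting property. Then there are $\delta>0$ and sets $S_n\subset\mathbb B_X$, $n\in\mathbb N$, with*

$$\|As-As'\|\ge\delta\quad\text{for all distinct }s,s'\in S_n\text{ and all }n,\tag{3.2}$$

*such that some $w^*$-null sequence is not liftable on $\bigcup_nS_n$.*

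*Proof* For $c\ge0$ put $d_c(\varphi):=\operatorname{dist}(\varphi;cA^*\mathbb B_{Y^*})$. This quantity is nonincreasing in $c$, and

$$d_{c+c'}(\varphi+\varphi')\le d_c(\varphi)+d_{c'}(\varphi'),\qquad d_{|\lambda|c}(\lambda\varphi)=|\lambda|d_c(\varphi).$$

**Case 1** *Some $w^*$-null sequence satisfies $\liminf_kd_n(\varphi_k)>0$ for every $n$.* By $w^*$-compactness of $n\mathbb B_{Y^*}$, there are finite sets $F_{k,n}\subset\mathbb B_X$ such that

$$\max_{s\in F_{k,n}}\langle\varphi_k-A^*\psi,s\rangle>d_n(\varphi_k)-1/k\quad\text{for all }\psi\in n\mathbb B_{Y^*}.$$

Since any $w^*$-null sequence $\{\psi_j\}$ is bounded, $\{\varphi_k\}$ is not liftable on the countable set $\bigcup_{k,n}F_{k,n}$. Take its singletons as the sets $S_n$.

**Case 2** *Every $w^*$-null sequence satisfies $\liminf_kd_n(\varphi_k)=0$ for some $n$.* We claim that there is $c>0$ such that

$$\liminf_kd_c(\rho_k)\le\tfrac14\quad\text{for every }w^*\text{-null sequence }\{\rho_k\}\subset\mathbb B_{X^*}.\tag{3.3}$$

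Suppose not. Passing to subsequences, we can choose inductively $w^*$-null sequences $\{\rho_k^n\}_k\subset\mathbb B_{X^*}$ and numbers $b_n>0$ such that, with $c_n:=8^n(n+b_1+\dots+b_{n-1})$,

$$d_{c_n}(\rho_k^n)>\tfrac14\ \text{ for all }k,\qquad\lim_kd_{b_n}(\rho_k^n)=0.$$

The sequence $\rho_k:=\sum_n8^{-n}\rho_k^n$ is $w^*$-null. For each $n$ we have

$$\frac{8^{-n}}4<d_{8^{-n}c_n}(8^{-n}\rho_k^n)\le d_n(\rho_k)+\sum_{m<n}8^{-m}d_{b_m}(\rho_k^m)+\frac{8^{-n}}7.$$

Hence $\liminf_kd_n(\rho_k)>0$ for every $n$, contrary to the assumption of this case. This proves (3.3).

Put $\delta:=1/(4c)$, and let $S\subset\mathbb B_X$ be a maximal set with the separation property (3.2). Each $u\in\mathbb B_X$ admits $s\in S$ with $\|A(u-s)\|<\delta$. For $\rho\in X^*$ and $\|\psi\|\le c$, write

$$\langle\rho,u\rangle=\langle\rho,s\rangle+\langle\rho-A^*\psi,u-s\rangle+\langle\psi,A(u-s)\rangle.$$

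It follows that

$$\|\rho\|\le\sup_{s\in S}|\langle\rho,s\rangle|+2d_c(\rho)+\tfrac14.\tag{3.4}$$

Take a $w^*$-null sequence $\{\varphi_k\}$ that is not liftable on $\mathbb B_X$, and suppose that it is liftable on $S$. The differences $\rho_j:=\varphi_{k_j}-A^*\psi_j$ are $w^*$-null, tend to zero uniformly on $S$, and satisfy $\liminf_j\|\rho_j\|>0$. Applying (3.3) and (3.4) to $\rho_j/\|\rho_j\|$ gives $1\le\frac12+\frac14$, a contradiction. Thus we may take $S_n:=S$ for all $n$. □

## 4 Limiting Normals to Set Images in Banach Spaces

Fix a bounded linear operator $A\colon X\to Y$ and a closed subspace $M\subset\ker A$. Call a triple $(f,\Omega,\bar x)$ with $\bar x\in\Omega$ *admissible* if $f$ is strictly differentiable at $\bar x$ with derivative $A$, estimate (2.2) holds, and $\Omega$ is flat along $M$ at $\bar x$. The last requirement is void when $M=\{0\}$.

**Theorem 4.1** (characterization of the image formula) *Let $X$ and $Y$ be Banach spaces, and let $A\ne0$. The following are equivalent:*

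(i) *$A_M$ has the $w^*$-lifting property.*

(ii) *Formula (1.1) holds for every admissible triple.*

(iii) *Formula (1.1) holds for every admissible triple of the form $(A,\Omega,0)$.*

*If $AX$ is closed or $X/M$ is Gelfand–Phillips, it suffices to consider closed sets in* (iii). *The implication* (i)$\Rightarrow$(ii) *also holds for $A=0$.*

*Proof* Assume (i), and let $A^*y^*\in N(\bar x;\Omega)$. Choose $x_k\to\bar x$, $\varepsilon_k\to0$, and $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $x_k^*\xrightarrow{w^*}A^*y^*$. By Lemma 2.2 and (2.1), we may assume that $x_k^*\in M^\perp$. Lifting the sequence $x_k^*-A^*y^*\in M^\perp$ gives $\psi_j\xrightarrow{w^*}0$ with $\|x_{k_j}^*-A^*(y^*+\psi_j)\|\to0$. Now (2.1) and Lemma 2.1 yield $y^*\in N(\bar y;f(\Omega))$. This proves (ii), which trivially implies (iii).

Suppose now that (i) fails. We construct an admissible triple $(A,\Omega,0)$ and a functional $y^*$ with

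$$A^*y^*\in N(0;\Omega),\qquad y^*\notin N(0;A\Omega).\tag{4.1}$$

It is enough to do this for $M=\{0\}$. Indeed, let $\Omega_0\subset X/M$ be such a set for $A_M$, let $q\colon X\to X/M$ be the quotient map, and put $\Omega:=q^{-1}(\Omega_0)$. This set is flat along $M$ since $\Omega+M=\Omega$, and it is closed if $\Omega_0$ is. Moreover,

$$A\Omega=A_M\Omega_0,\qquad\operatorname{dist}\big(x;\Omega\cap A^{-1}y\big)=\operatorname{dist}\big(qx;\Omega_0\cap A_M^{-1}y\big).$$

Finally, $q^*\widehat N_\varepsilon(qx;\Omega_0)\subset\widehat N_\varepsilon(x;\Omega)$, and so $q^*N(0;\Omega_0)\subset N(0;\Omega)$ by openness of $q$. Thus admissibility and (4.1) pass to $\Omega$. From now on $M=\{0\}$.

**Case 1** *Condition (3.1) fails.* Choose $e\in X$ and $y^*\in Y^*$ with $\langle y^*,Ae\rangle=1$, and put $x^*:=A^*y^*$. Take sequences as in (3.1) with $\inf_k|\langle\varphi_k,u_k\rangle|>0$. Subtract the norm-null terms $\langle x^*,u_k\rangle e$ from $u_k$ and $\langle\varphi_k,e\rangle x^*$ from $\varphi_k$. After discarding finitely many terms and rescaling $\varphi_k$, we have

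$$\langle x^*,u_k\rangle=\langle\varphi_k,e\rangle=0,\qquad\langle\varphi_k,u_k\rangle=1.$$

Define a Lipschitzian curve by $\gamma(t):=te$ for $t\notin(0,1]$ and

$$\gamma(t):=te-\min\{t-2^{-k},\,2^{1-k}-t\}\,u_k\quad\text{for }t\in[2^{-k},2^{1-k}],\ k\ge1.$$

Let $\Omega:=\gamma(\mathbb R)$. Since $\langle y^*,A\gamma(t)\rangle=t$, the set $\Omega$ is closed and $A|_\Omega$ has a Lipschitzian inverse. Hence (2.2) holds. Near the point $\gamma(5\cdot2^{-k-2})$, the set $\Omega$ is a segment with direction $e-u_k$, which $x^*+\varphi_k$ annihilates. Therefore $x^*\in N(0;\Omega)$.

For $t<1$, the cone $T(\gamma(t);\Omega)$ contains a vector $h(t)$ equal to $e$ if $t\le0$, and to one of $e\pm u_k$ if $t\in[2^{-k},2^{1-k})$. These vectors are bounded, and $Ah(t)\to Ae$ as $t\to0$. If $y^*\in N(0;A\Omega)$, then Lemma 2.1 and (2.1) give $t_j\to0$, $\varepsilon_j\to0$, and $y_j^*\xrightarrow{w^*}y^*$ with

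$$\langle y_j^*,Ah(t_j)\rangle\le\varepsilon_j\|h(t_j)\|.$$

In the limit this reads $1\le0$. Thus (4.1) holds.

In the remaining cases (3.1) is satisfied. Then $\dim AX=\infty$, since otherwise Proposition 3.2(i,ii) would give the lifting property. Choose $e,e'\in X$ and $y^*,y'^*\in Y^*$ such that $(y^*,y'^*)$ is biorthogonal to $(Ae,Ae')$. Put

$$x^*:=A^*y^*,\qquad Z:=\ker x^*\cap\ker(A^*y'^*)\supset\ker A.$$

Write $x=te+\tau e'+z$ with $z\in Z$ as $(t,\tau,z)$. Since $t=\langle y^*,Ax\rangle$ and $\tau=\langle y'^*,Ax\rangle$, there is $C>0$ with

$$|t|+|\tau|+\|Az\|\le C\|Ax\|.\tag{4.2}$$

We extend functionals on $Z$ by zero on $e$ and $e'$. The operator $A|_Z$ also lacks the lifting property, because $w^*$-null sequences tend to zero uniformly on bounded subsets of $\operatorname{span}\{e,e'\}$.

**Case 2** *Condition (3.1) holds and $AX$ is closed.* Take a $w^*$-null sequence $\{\varphi_k\}\subset Z^*$ that is not liftable on $S:=\mathbb B_Z$. By Proposition 3.2(i), a norm-null perturbation makes $\varphi_k$ vanish on $\ker A$. Put $\sigma:=0$ and

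$$\Omega_k:=\{(t,2^{-k},z)\mid t+\langle\varphi_k,z\rangle=0\},\qquad\Omega:=(\mathbb Re+Z)\cup\bigcup_{k\ge1}\Omega_k.$$

This set is closed and $\Omega+\ker A=\Omega$. Hence (2.2) follows from the open mapping theorem.

**Case 3** *Condition (3.1) holds and $AX$ is not closed.* Apply Lemma 3.4 to $A|_Z$. We obtain $\delta>0$, sets $S_n\subset\mathbb B_Z$, and a $w^*$-null sequence $\{\varphi_k\}\subset Z^*$ that is not liftable on $S:=\bigcup_nS_n$. By adding the sets $-S_n$ and enumerating with repetitions, we may assume that $S=-S$ and that each $s\in S$ lies in infinitely many $S_n$. Put $\sigma:=1$, $\Omega_k:=\{2^{-k}e'\}$, and

$$\Omega:=\mathbb Re\ \cup\ \bigcup_{k\ge1}\Omega_k\ \cup\ \big\{(t,\,2^{-k}+2^{-n},\,2^{-n}s)\ \big|\ n>k\ge1,\ s\in S_n,\ t<-2^{-n}\langle\varphi_k,s\rangle\big\}.$$

The value $2^{-k}+2^{-n}$ determines $(k,n)$ and is at distance at least $2^{-n-1}$ from every other value of $\tau$ on $\Omega$. Thus any two points $(t,\tau,z)$ and $(t',\tau',z')$ of $\Omega$ satisfy

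$$\|z-z'\|\le4|\tau-\tau'|\ \text{ if }\tau\ne\tau',\qquad\|z-z'\|\le\frac2\delta\|A(z-z')\|\ \text{ if }\tau=\tau'.$$

By (4.2), $A|_\Omega$ has a Lipschitzian inverse, so (2.2) holds.

We finish Cases 2 and 3 together. In both cases $x^*+\varphi_k$ attains a local maximum over $\Omega$ at $2^{-k}e'$. Hence $x^*\in N(0;\Omega)$. The definitions of $\Omega$ also give

$$e\in T(x;\Omega)\quad\text{for }x\in\Omega\setminus\textstyle\bigcup_k\Omega_k,\tag{4.3}$$

$$h_k(s):=(-\langle\varphi_k,s\rangle,\sigma,s)\in T(x;\Omega)\quad\text{for }x\in\Omega_k,\ s\in S.\tag{4.4}$$

For (4.4) in Case 3, use the points $2^{-k}e'+2^{-n}h_k(s)-4^{-n}e$ with $s\in S_n$ and $n\to\infty$.

Suppose that $y^*\in N(0;A\Omega)$. Lemma 2.1 gives $x_j\to0$, $\varepsilon_j\to0$, and $\psi_j\xrightarrow{w^*}0$ with $x^*+A^*\psi_j\in\widehat N_{\varepsilon_j}(x_j;\Omega)$. The values of these functionals at $e$ tend to $1$. By (2.1) and (4.3), we therefore have $x_j\in\Omega_{k_j}$ for large $j$. Since $x_j\to0$, we may assume that $k_j$ is strictly increasing. Now (2.1) and (4.4) yield, for all $s\in S$,

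$$\langle A^*\psi_j-\varphi_{k_j},s\rangle\le\varepsilon_j\|h_{k_j}(s)\|+\langle\varphi_{k_j},s\rangle\langle\psi_j,Ae\rangle-\sigma\langle\psi_j,Ae'\rangle.$$

The right-hand side tends to zero uniformly on $S$. As $S=-S$, the sequence $\{\varphi_k\}$ is liftable on $S$. This contradiction proves (4.1).

The sets in Cases 1 and 2 are closed. Case 3 does not occur if the range is closed, or, by Proposition 3.2(iii), if the domain space is Gelfand–Phillips. This proves the assertion about closed sets. □

**Corollary 4.2** (explicit conditions for the image formula) *The following assertions hold.*

(i) *If $AX$ is closed and $w^*$-extensible and $\dim(\ker A/M)<\infty$, then (1.1) holds for all admissible triples. In particular, if $\dim X<\infty$, then strict differentiability and (2.2) alone imply (1.1).*

(ii) *If $X$ and $Y$ are Asplund and $A\ne0$, then (1.1) holds for all admissible triples if and only if $AX$ is closed and $\dim(\ker A/M)<\infty$.*

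*Proof* Combine Theorem 4.1 with Proposition 3.2 for $A_M$. For (ii), recall that $X/M$ is Gelfand–Phillips and that closed subspaces of Asplund spaces are $w^*$-extensible [12, 14]. □

For the second formula, assumption (a) turns out to be exactly what is needed.

**Corollary 4.3** (characterization of the adjoint formula) *Formula (1.2) holds for all admissible triples if and only if $M=\ker A$ and $AX$ is closed and $w^*$-extensible in $Y$.*

*Proof* Under these conditions, Corollary 4.2(i) gives (1.1), and Lemma 2.2 gives $N(\bar x;\Omega)\subset M^\perp=A^*Y^*$. So (1.2) follows from Lemma 2.1. This is the implication proved in [13].

Conversely, (1.2) for the admissible triple $(A,M,0)$ gives

$$M^\perp\subset A^*Y^*\subset(\ker A)^\perp\subset M^\perp.$$

Hence $M=\ker A$, and $AX$ is closed by the closed range theorem. By Lemma 2.1, formula (1.1) holds for all admissible triples. If $A\ne0$, Theorem 4.1 and Proposition 3.2(ii) give $w^*$-extensibility. For $A=0$ it is trivial. □

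**Remark 4.4** (discussion of the characterization) For the operator of Example 3.3, formula (1.1) holds for every $f$ with this strict derivative and every $\Omega$ satisfying (2.2), although (a) fails and (b) is not imposed. The set constructed in Case 3 is not closed. We do not know whether closed sets suffice in Theorem 4.1(iii) when $AX$ is not closed and $X/M$ is not Gelfand–Phillips.

## 5 Set Images under Compact Regularity

By Theorem 4.1, no weaker condition on a nonzero $A$ and on $M$ can guarantee (1.1). To go further, we have to use more information about the particular set. The next definition is inspired by Thibault's compactly Lipschitzian mappings [17] and by the compactly epi-Lipschitzian sets of Borwein and Strójwas [4].

**Definition 5.1** (compact regularity) The restriction $f\colon\Omega\to f(\Omega)$ is COMPACTLY REGULAR around $\bar x$ if there is $\mu>0$ with the following property. For every $v\in Y$ and $\varepsilon>0$ there are a nonempty compact set $K\subset X$ and $\eta>0$ such that

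$$\operatorname{dist}\big(x+tK;\ \Omega\cap f^{-1}(y)\big)\le\mu\|f(x)+tv-y\|+\varepsilon t\tag{5.1}$$

for all $x\in\Omega\cap(\bar x+\eta\mathbb B)$, $y\in f(\Omega)\cap(\bar y+\eta\mathbb B)$, and $t\in[0,\eta]$.

For $t=0$ this is (2.2). Throughout this section, $f$ is strictly differentiable at $\bar x$ and $\Omega$ is locally closed around $\bar x$.

**Lemma 5.2** (local closedness of the image) *If (2.2) holds, then $f(\Omega)$ is locally closed around $\bar y$.*

*Proof* Let $\rho>0$ be small, and let $y\in\operatorname{cl}f(\Omega)$ satisfy $\|y-\bar y\|\le\rho$. Choose $y_n\in f(\Omega)$ with $y_0=\bar y$ and $\|y_n-y\|\le2^{-n}\rho$. Starting from $x_0=\bar x$, use (2.2) to select $x_n\in\Omega\cap f^{-1}(y_n)$ with $\|x_{n+1}-x_n\|\le3\mu2^{-n}\rho$. These points stay in $\bar x+6\mu\rho\mathbb B$ and converge to some $x\in\Omega$ with $f(x)=y$. □

**Theorem 5.3** (limiting normals to images under compact regularity) *Let $X$ be a Banach space, let $Y$ be WCG and Asplund, and let $f\colon\Omega\to f(\Omega)$ be compactly regular around $\bar x$. Then (1.1) holds. If in addition $X$ is Asplund, then (1.2) holds if and only if $AX$ is closed and $N(\bar x;\Omega)\subset(\ker A)^\perp$.*

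*Proof* Let $A^*y^*\in N(\bar x;\Omega)$. Choose $x_k\to\bar x$, $\varepsilon_k\to0$, and $\varphi_k\xrightarrow{w^*}0$ with $A^*y^*+\varphi_k\in\widehat N_{\varepsilon_k}(x_k;\Omega)$. Put $b:=\sup_k\|\varphi_k\|$ and $y_k:=f(x_k)$, and define $r_k$ as in the proof of Lemma 2.1. As in Ioffe's construction of approximate subdifferentials [10], we work with one finite-dimensional subspace at a time.

Fix a finite-dimensional subspace $F\subset Y$ and $\varepsilon\in(0,1)$. Let $V$ be a finite $\varepsilon$-net of $F\cap2\mathbb B$. Choose $K$ and $\eta$ so that (5.1) holds for all $v\in V$.

Let $k$ be large, and let $y\in f(\Omega)\setminus\{y_k\}$ be close to $y_k$. Put $w:=y-y_k$ and $t:=\|w\|$. Some $v\in V$ satisfies $\|w-tv\|\le\operatorname{dist}(w;F)+\varepsilon t$. By (5.1), there are $h\in K$ and $u\in\Omega\cap f^{-1}(y)$ with

$$\|u-x_k-th\|\le\mu\operatorname{dist}(w;F)+(\mu+2)\varepsilon t.$$

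In particular $\|u-x_k\|\le Lt$, where $L:=\max_{h\in K}\|h\|+2\mu+2$. Hence, for $y$ sufficiently close to $y_k$,

$$\begin{aligned}\langle y^*,w\rangle&\le\langle A^*y^*+\varphi_k,u-x_k\rangle-\langle\varphi_k,u-x_k\rangle+r_k\|y^*\|Lt\\&\le b\mu\operatorname{dist}(w;F)+\big(b(\mu+2)\varepsilon+\gamma_k\big)\|w\|,\end{aligned}$$

where

$$\gamma_k:=\big(\varepsilon_k+1/k+r_k\|y^*\|\big)L+\max_{h\in K}|\langle\varphi_k,h\rangle|.$$

Since $K$ is compact, $\gamma_k\to0$. Fix a large $k$ with $\gamma_k\le\varepsilon$ and $\|y_k-\bar y\|\le\varepsilon$, and put $c:=b(\mu+2)+1$. Then $y_k$ locally minimizes over $f(\Omega)$ the convex function

$$p(y):=b\mu\operatorname{dist}(y-y_k;F)+c\varepsilon\|y-y_k\|-\langle y^*,y\rangle.$$

Lemmas 5.2 and 2.3 provide $y_{F,\varepsilon}\in f(\Omega)$ within distance $2\varepsilon$ of $\bar y$ and $y^*_{F,\varepsilon}\in\widehat N(y_{F,\varepsilon};f(\Omega))$ with

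$$y^*_{F,\varepsilon}\in y^*+b\mu(\mathbb B^*\cap F^\perp)+(c+1)\varepsilon\mathbb B^*.$$

The constants $b$, $\mu$, and $c$ do not depend on $(F,\varepsilon)$. So this net is bounded, and it converges weak\* to $y^*$ as $F$ increases and $\varepsilon\downarrow0$. Lemma 2.4 gives $y^*\in N(\bar y;f(\Omega))$, which proves (1.1).

By Lemma 2.1, formula (1.2) is now equivalent to $N(\bar x;\Omega)\subset A^*Y^*$. Since $A^*Y^*=(\ker A)^\perp$ when $AX$ is closed, it remains to show that this inclusion forces $AX$ to be closed when $X$ is Asplund.

Let $x^*$ belong to the norm closure of $A^*Y^*$, with $\|x^*\|\le1$. For $x\in\Omega$ near $\bar x$, choose $u\in\Omega\cap f^{-1}(\bar y)$ with $\|x-u\|\le2\mu\|f(x)-\bar y\|$. Then $u-\bar x=O(\|x-\bar x\|)$ and $A(u-\bar x)=o(\|x-\bar x\|)$. Thus $\langle x^*,u-\bar x\rangle=o(\|x-\bar x\|)$. Consequently, for every $k$ the point $\bar x$ locally minimizes over $\Omega$ the function

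$$x\mapsto2\mu\|A(x-\bar x)\|+\|x-\bar x\|/k-\langle x^*,x\rangle.$$

Lemma 2.3 gives Fréchet normals in $x^*+2\mu A^*\mathbb B_{Y^*}+(2/k)\mathbb B_{X^*}$ at points tending to $\bar x$. Since $X$ is Asplund, a subsequence converges weak\*. Its limit lies in $N(\bar x;\Omega)\subset A^*Y^*$ and in the $w^*$-compact set $x^*+2\mu A^*\mathbb B_{Y^*}$. Hence $x^*\in A^*Y^*$. So $A^*Y^*$ is closed, and therefore so is $AX$. □

To verify compact regularity we use the following variant of the Clarke–Ledyaev mean value inequality [7].

**Lemma 5.4** (from normals to finite steps) *Let $X$ be Asplund, and let $\Omega_\eta:=\Omega\cap(\bar x+\eta\mathbb B)$ be closed. Let $\varepsilon,L>0$, and let $K\subset L\mathbb B$ be nonempty, compact, and convex. Suppose that*

$$\min_{h\in K}\langle x^*,h\rangle\le\varepsilon\|x^*\|\quad\text{for all }z\in\Omega_\eta,\ x^*\in\widehat N(z;\Omega).\tag{5.2}$$

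*Then $\operatorname{dist}(x+tK;\Omega)\le2\varepsilon t$ whenever $x\in\Omega$, $t\ge0$, and $\|x-\bar x\|+(L+2\varepsilon)t<\eta$.*

*Proof* The function

$$\omega(z,s):=\inf\{\|z-x-\sigma h\|+L|s-\sigma|\ \mid\ \sigma\ge0,\ h\in K\}$$

is convex and Lipschitzian on $X\times\mathbb R$, and it equals $\operatorname{dist}(z;x+sK)$ for $s\ge0$. Convexity of $K$ gives $\omega(z+h,s+1)\le\omega(z,s)$ for $h\in K$. Hence every subgradient $(p,q)$ of $\omega$ satisfies $\|p\|\le1$ and $\langle p,h\rangle+q\le0$ for $h\in K$.

Choose $\delta>0$ with $2\delta(1+L+\varepsilon)<\varepsilon$. The function $\Phi(z,s):=\omega(z,s)+2\varepsilon(t-s)$ is nonnegative on $\Omega_\eta\times(-\infty,t]$. Ekeland's principle gives a point $(z_0,s_0)$ that minimizes $\Phi(z,s)+\delta(\|z-z_0\|+|s-s_0|)$ on this set and satisfies $\Phi(z_0,s_0)\le\Phi(x,0)=2\varepsilon t$. The latter inequality implies $s_0\ge0$ and $\|z_0-x\|\le(L+2\varepsilon)t$. Thus $\|z_0-\bar x\|<\eta$.

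Suppose that $s_0<t$. Lemma 2.3 gives a subgradient $(p,q)$ of $\omega$ and a Fréchet normal $x^*$ to $\Omega$ at a point of $\Omega_\eta$ with $\|x^*+p\|\le2\delta$ and $|q-2\varepsilon|\le2\delta$. Then, for all $h\in K$,

$$\langle x^*,h\rangle\ge2\varepsilon-2\delta(1+L)>\varepsilon(1+2\delta)\ge\varepsilon\|x^*\|,$$

contrary to (5.2). Hence $s_0=t$ and $\operatorname{dist}(z_0;x+tK)\le2\varepsilon t$. □

Part (i) below shows that compact regularity covers the assumptions of [13] in this setting. Part (ii) is a converse to Theorem 5.3. Related coderivative descriptions of compactly Lipschitzian behavior for single-valued mappings can be found in [16] and [12, Subsection 3.1.3].

**Theorem 5.5** (verification and necessity of compact regularity) *Let $X$ be Asplund, and let (2.2) hold. Then $f\colon\Omega\to f(\Omega)$ is compactly regular around $\bar x$ in each of the following cases:*

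(i) *$AX$ is closed and $\Omega$ is flat along $\ker A$ at $\bar x$.*

(ii) *$X$ is WCG, $\bar y\in\operatorname{int}f(\Omega)$, and (1.1) holds.*

*Consequently, if both spaces are WCG Asplund, (2.2) holds, and $\bar y\in\operatorname{int}f(\Omega)$, then (1.1) is equivalent to compact regularity.*

*Proof* Fix $v\in Y$ and $\varepsilon>0$. It suffices to prove (5.1) with $\varepsilon$ multiplied by a constant.

(i) Lemma 2.2 and Lemma 5.4 with $K=\{m/\|m\|\}$ and $L=1$ give

$$\operatorname{dist}(u+m;\Omega)=o(\|m\|)\quad\text{as }\ \Omega\ni u\to\bar x,\ \ \ker A\ni m\to0.\tag{5.3}$$

By the open mapping theorem, there is $c>0$ such that each $z\in X$ admits $m\in\ker A$ with $\|z+m\|\le c\|Az\|$. Choose $h\in X$ with $\|Ah-v\|\le\operatorname{dist}(v;AX)+\varepsilon$.

For $x,y,t$ as in Definition 5.1, put $\Delta:=\|f(x)+tv-y\|$. The symbols $O$ and $o$ below are uniform in $x,y,t$ as $\eta\downarrow0$. By (2.2), there is $u\in\Omega\cap f^{-1}(y)$ with $\|u-x\|=O(\Delta+t)$. Then

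$$t\operatorname{dist}(v;AX)\le\|A(u-x)-tv\|\le\Delta+o(\Delta+t).$$

Thus $\|A(u-x-th)\|\le2\Delta+\varepsilon t+o(\Delta+t)$, and some $m\in\ker A$ satisfies

$$\|u+m-x-th\|\le c(2\Delta+\varepsilon t)+o(\Delta+t).$$

In particular $\|m\|=O(\Delta+t)$. By (5.3), there is $u'\in\Omega$ with $\|u'-u-m\|=o(\Delta+t)$. Since $Am=0$, we also have $\|f(u')-y\|=o(\Delta+t)$. Applying (2.2) at $u'$, we obtain for small $\eta$

$$\operatorname{dist}\big(x+th;\Omega\cap f^{-1}(y)\big)\le(2c+1)\Delta+(c+1)\varepsilon t.$$

(ii) For a unit vector $w\in Y$ and small $t>0$, estimate (2.2) gives a preimage of $\bar y+tw$ within distance $2\mu t$ of $\bar x$. Hence $w\in\operatorname{cl}A(2\mu\mathbb B)$, which implies that $A$ is surjective. Since $N(\bar y;f(\Omega))=\{0\}$, formula (1.1) yields

$$N(\bar x;\Omega)\cap(\ker A)^\perp=\{0\}.\tag{5.4}$$

Write $v=Au$. We claim that (5.2) holds for some $\eta>0$ and $K=u+Q$, where $Q\subset\ker A$ is nonempty, compact, convex, and symmetric. Otherwise, each pair $(Q,\eta)$ gives a unit Fréchet normal $x^*_{Q,\eta}$ at a point of $\Omega_\eta$ with

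$$\langle x^*_{Q,\eta},u\rangle>\varepsilon+\max_{m\in Q}|\langle x^*_{Q,\eta},m\rangle|.$$

Let $x^*$ be a $w^*$-cluster point of this net as $Q$ increases and $\eta\downarrow0$. Then $\langle x^*,u\rangle\ge\varepsilon+|\langle x^*,m\rangle|$ for all $m\in\ker A$, so $0\ne x^*\in(\ker A)^\perp$. By Lemma 2.4, $x^*\in N(\bar x;\Omega)$. This contradicts (5.4) and proves the claim.

For $x\in\Omega$ near $\bar x$ and small $t\ge0$, Lemma 5.4 now gives $x'\in\Omega$ and $h\in K$ with $\|x'-x-th\|\le3\varepsilon t$. Since $Ah=v$, strict differentiability yields $\|f(x')-f(x)-tv\|\le(3\|A\|+1)\varepsilon t$ after the neighborhoods are reduced. Applying (2.2) at $x'$, we obtain

$$\operatorname{dist}\big(x+tK;\Omega\cap f^{-1}(y)\big)\le\mu\|f(x)+tv-y\|+\big(3+\mu(3\|A\|+1)\big)\varepsilon t.$$

This proves (ii). The final assertion follows from (ii) and Theorem 5.3. □

We close with examples showing that compact regularity is strictly weaker than the assumptions of [13, Theorem 5.2] and strictly stronger than metric regularity.

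**Example 5.6** (projections in Hilbert spaces) Let $H$ be a Hilbert space, $X=H\times H$, $Y=H$, $f(y,z)=y$, and $\bar x=0$. Let $\Theta\subset H$ be any closed set containing $0$.

(i) Let $H=\ell_2$ and $\Omega=\{(y,|y|)\mid y\in\Theta\}$, with the coordinatewise absolute value. Estimate (5.1) holds with $\mu=\sqrt2$ and the compact set

$$K=\{v\}\times\{z\mid|z_n|\le|v_n|\text{ for all }n\}.$$

So (1.1) holds by Theorem 5.3. Every difference $(y,z)$ of two points of $\Omega$ satisfies $\|z\|\le\|y\|$, so $\Omega$ is flat along no nonzero subspace of $\ker A$. Neither [13, Theorem 5.2] nor Theorem 4.1 applies.

(ii) Let $H=L^2[0,1]$ and $\Omega=\{(y,|y|)\mid y\in H\}$. Estimate (2.2) still holds. For the Rademacher functions $\rho_k$ and $0<t<1/k$ we have

$$|\rho_k/k+t\mathbf 1|-|\rho_k/k|=t\rho_k.$$

Thus (5.1) with $v=\mathbf 1$ and $\varepsilon=1/2$ would give $\operatorname{dist}((\mathbf 1,\rho_k);K)\le1/2$ for large $k$. This is impossible for compact $K$, since the $\rho_k$ are at mutual distance $\sqrt2$. By Theorem 5.5(ii), formula (1.1) fails.

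(iii) Let $H=\ell_2$ with unit vectors $e_n$, and let $\Omega=\Theta\times C$, where $C:=\{z\mid|z_n|\le1/n\text{ for all }n\}$. Estimate (5.1) holds with $\mu=1$ and $K=\{(v,0)\}$. The set $C$ is convex and symmetric with dense span, so $N(0;C)=\{0\}$ and $N(0;\Omega)\subset(\ker A)^\perp$. Theorem 5.3 gives both (1.1) and (1.2). Yet (b) fails by Lemma 2.2, since $(0,e_n)\in\widehat N((0,e_n/n);\Omega)$.
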